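\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}[1]{\langle #1\rangle}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{From large to very large deviations in the even $p$-spin spherical model with a size-dependent magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rare upward fluctuations of the free energy of the Gaussian $p$-spin spherical model in a bounded magnetic field $h$ that may depend on the size $N$. For even $p\ge4$ and every positive temperature, we prove one explicit formula for the leading order of their log-probability. It covers levels that approach the zero-field mean free energy (the ``wall'') and are not too close to the typical value. For $N^{-1/2+\varepsilon}\le h\ll1$, it shows that the field regularizes the very large deviations if and only if $h\gg N^{-(p-1)/(2p)}$. At fixed $h>0$, the rate at speed $N$ diverges at the wall with exponent $2(p-1)$, and at the wall itself the speed is the fractional power $N^{p-1+1/p}$. For odd $p\ge3$ in the paramagnetic phase, a field $h\ll N^{-1/4}$ only shifts the zero-field tail, in the same range of levels.
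\end{abstract}

\maketitle

\section{Very large deviations and weak magnetic fields}

The free energy $f_N$ of a mean-field spin glass is self-averaging, but its rare fluctuations are very asymmetric. One deep state is enough to lower $f_N$, while raising it requires a change of the whole landscape. The basic quantity describing the second kind of event is its speed, that is, the order in $N$ of
\begin{equation}
-\log P(f_N\ge f),\qquad f>f_{\rm typ}.
\end{equation}
When the speed exceeds $N$ one speaks of very large deviations \cite{PR}.

Pastore, Di Gioacchino and Rotondo \cite{PDR} studied this problem with replicas in the $p$-spin spherical model \cite{CS}. They found very large deviations at $h=0$, and speed $N$ for any $h\neq0$, however small. They proposed the field as a regulator, and asked whether the very large deviations can be reached by letting $h$ vanish with $N$.

Several related results are now available. For the ground state in a Gaussian random field, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFD} predicted that speed $N$ holds only up to a ``wall'' at the zero-field typical value, where the rate function diverges logarithmically. They left open the higher speed and the case of a deterministic field. Huang and Sellke \cite{HS} proved that beyond the wall the speed is at least $N^2$. They also obtained results on the opposite tail, which is the subject of \cite{CGKLM} as well. For $p=2$, random matrix theory gives access both to large deviations in a field and to weak-field crossovers \cite{FD,DZ,BCLW}.

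For $p\ge3$, the closest work on size-dependent fields is that of Dey and Wu \cite[Corollary 1.14]{DW}. They prove central limit theorems for the Ising model at high temperature with $h=O(N^{-1/4})$. Their variance is the sum of a field term of order $Nh^{2p}$ and of the zero-field term of order $N^{2-p}$ found in \cite{BKL}. The scale $h=N^{-(p-1)/(2p)}$ therefore already appears there, for typical fluctuations.

In this manuscript we answer the question of \cite{PDR} for even $p\ge4$, at every positive temperature. We show that two mechanisms compete in the far tail: a shift of the mean of the couplings, which suppresses the magnetization, and a contraction of all the couplings. No other mechanism contributes at leading order. This holds also in the glass phase, where $\log Z$ is expected to fluctuate at order one and $N^{2-p}$ is not its variance. We obtain the weakest field that still acts as a regulator, and the full crossover at the wall, with exact constants. For odd $p$ we have a more limited result.

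The proof uses the principle that a convex function of Gaussian variables with a small gradient has a thin lower tail, in the spirit of Paouris and Valettas \cite{PV}. It also uses Chatterjee's link between fluctuations and disorder chaos \cite{Ch}. The main work is to compute the gradient of a slightly smoothed free energy to leading order.

Section~\ref{sec:results} states the results. Section~\ref{sec:slices} studies the model at small fixed magnetization, and Section~\ref{sec:proofs} deduces the theorems. Section~\ref{sec:discussion} discusses what remains open. The Appendix derives an overlap estimate from known bounds.

\section{Large deviations of the $p$-spin model in a size-dependent field}
\label{sec:results}

We rescale the spins so that $\sigma$ lies on the unit sphere of $\mathbb R^N$, with uniform probability measure $d\sigma$, and set $e=N^{-1/2}(1,\dots,1)$. Symmetric tensors carry the scalar product with $\sigma^{\otimes p}\cdot\sigma'^{\otimes p}=(\sigma\cdot\sigma')^p$. Let $\mathcal O$ be the subspace of tensors whose entries vanish when two indices coincide. Its dimension is $D=\binom Np$, and $\Pi$ is the orthogonal projection on it. For a standard Gaussian vector $J\in\mathcal O$, define
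\begin{equation}
L_b(J)=\log\int \exp\big(\beta\sqrt N\,J\cdot\sigma^{\otimes p}+Nb\,e\cdot\sigma\big)\,d\sigma,
\qquad \ell_N=\E L_0(J).
\end{equation}
This is the model of \cite{CS,PDR}, with distinct indices, coupling variance $p!/N^{p-1}$ and $b=\beta h$. Up to a constant, $f_N=-L_b/(\beta N)$. We study
\begin{equation}
P_N(b,t)=P(L_b\le\ell_N+t).
\end{equation}
The wall is at $t=0$, and smaller $t$ means higher free energy.

\subsection{From the typical solution to the crossover formula}

We recall the zero-field solution $F(\beta)=\lim\ell_N/N$ \cite{CS,Tal,Chen,Sub}. For $\beta<\beta_c$ one has $F=\beta^2/2$, and we set $q=0$, $x=\chi=1$. For $\beta\ge\beta_c$, the overlap $q\in(0,1)$ and the breaking parameter $x\in(0,1]$ solve
\begin{equation}\label{eq:1rsb}
p\beta^2q^{p-2}(1-q)\chi=1,\qquad (1+z)\log(1+z)-z=\frac{z^2}{p},
\end{equation}
where $\chi=1-q+xq$ and $z=xq/(1-q)$. In this case
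\begin{equation}\label{eq:F}
2F=\beta^2[1-(1-x)q^p]+\log(1-q)+x^{-1}\log(1+z).
\end{equation}
At all temperatures $F$ is differentiable, with $F'=\beta(1-u)$ and $u=(1-x)q^p$. We define
\begin{equation}
v=\tfrac12\,p!\,\beta^4(1-u)^2,\qquad
\Lambda(m)=N\Big(bm-\frac{m^2}{2\chi}\Big),\qquad
V(m)=\beta^2Nm^{2p}+vN^{2-p}.
\end{equation}

Let $b=b_N\ge0$ be bounded, and let $t=t_N$ satisfy, for some fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:range}
t=o(N),\qquad t\le(1-\varepsilon)\frac{N\chi b^2}{2},\qquad \frac{N\chi b^2}{2}-t\ge N^\varepsilon .
\end{equation}
Here $N\chi b^2/2$ is the linear-response gain of $\log Z$ in a weak field. The last two conditions keep the level away from this typical value.

\begin{theorem}\label{th:even}
Let $p\ge4$ be even and $0<\beta<\infty$. Under \eqref{eq:range},
\begin{equation}\label{eq:main}
-\log P_N(b,t)=(1+o(1))\,R_N,\qquad
R_N=\max_{m\ge0}\frac{(\Lambda(m)-t)_+^2}{2V(m)} .
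\end{equation}
\end{theorem}

\begin{theorem}\label{th:odd}
Let $p\ge3$ be odd, $0<\beta<\beta_c$ and $b=o(N^{-1/4})$. Under \eqref{eq:range},
\begin{equation}
-\log P_N(b,t)=(1+o(1))\,\frac{N^{p-2}}{p!\,\beta^4}\Big(\frac{Nb^2}{2}-t\Big)^2 .
\end{equation}
\end{theorem}

\subsection{Rate functions and anomalous speeds}

Let $p\ge4$ be even and put
\begin{equation}
b_c=N^{-(p-1)/(2p)} .
\end{equation}
The two terms of $V(m)$ are comparable when $m$ is of order $b_c$. Rescaling $m$ in \eqref{eq:main} gives the following regimes.

\begin{itemize}
\item \emph{Weak field.} Let $N^{-1/2+\varepsilon}\le b\ll1$ and $t=yN\chi b^2/2$, with $y\in(0,1)$ fixed. The sample then realizes at most a fraction $y$ of the linear-response gain. With $m=\chi b\mu$,
\begin{equation}\label{eq:weak}
-\log P_N\sim
\begin{cases}
\displaystyle Nb^{4-2p}\,\frac{\chi^{2-2p}}{8\beta^2}\,\max_{\mu>0}\frac{(2\mu-\mu^2-y)_+^2}{\mu^{2p}}, & b\gg b_c,\\[3mm]
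\displaystyle N^pb^4\,\frac{\chi^2(1-y)^2}{8v}, & b\ll b_c .
\end{cases}
\end{equation}
By a diagonal argument, the first line is also what one gets by taking $N\to\infty$ at speed $N$ and then $b\to0$. It fails whenever $b=O(b_c)$. The second line is the shifted zero-field tail. For every field in this range the speed is $\min(Nb^{4-2p},N^pb^4)$, which never exceeds $N^{p-2+2/p}$.

\item \emph{Fixed field, before the wall.} For fixed $b>0$ and $t=\theta N$ with $b_c\ll\theta\ll1$,
\begin{equation}\label{eq:before}
-\log P_N\sim N\,\frac{(p-1)^{2p-2}}{2\beta^2p^{2p}}\,\frac{b^{2p}}{\theta^{2p-2}} .
\end{equation}
The divergence is a power law, unlike the logarithm predicted for a Gaussian field in \cite{LFD}.

\item \emph{Fixed field, at the wall.} For fixed $b>0$ and $t=wNb\,b_c$ with $w\in\mathbb R$ fixed,
\begin{equation}\label{eq:wall}
-\log P_N\sim b^2N^{p-1+1/p}\,\Psi(w),\qquad
\Psi(w)=\max_{\mu\ge0}\frac{(\mu-w)_+^2}{2(\beta^2\mu^{2p}+v)} .
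\end{equation}
In particular $\Psi(0)=\frac{p-1}{2pv}\big(\frac{v}{(p-1)\beta^2}\big)^{1/p}$. For $p=4$ the speed is $N^{13/4}$.

\item \emph{Beyond the wall.} For fixed $b\ge0$ and $t=-\theta N$ with $b_c\ll\theta\ll1$, one has $-\log P_N\sim N^p\theta^2/(2v)$, independently of the field.
\end{itemize}

\section{The $p$-spin model at small magnetization}
\label{sec:slices}

From now on $(p,\beta)$ is as in Theorem~\ref{th:even} or Theorem~\ref{th:odd}. The number $\delta\in(0,1)$ is fixed and arbitrarily small. The positive constants $C,\kappa$ do not depend on $N$ and may change from line to line. Our estimates hold along arbitrary sequences of parameters, and hence uniformly.

Write $J=\Pi G$, where $G$ is a standard Gaussian symmetric tensor. For $\sigma=me+\sqrt{1-m^2}\,\tau$, with $\tau$ on the unit sphere of $e^\perp$,
\begin{equation}\label{eq:slice}
\beta\sqrt N\,G\cdot\sigma^{\otimes p}=\sum_{l=0}^pc_l(m)H_l(\tau),\qquad
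c_l(m)=\beta\binom pl^{1/2}m^{p-l}(1-m^2)^{l/2}.
\end{equation}
The $H_l$ are independent Gaussian fields with covariance $N(\tau\cdot\tau')^l$. For $c=(c_1,\dots,c_p)$ put
\begin{equation}
H=\sum_{l\ge1}c_lH_l,\qquad \xi(s)=\sum_{l\ge1}c_l^2s^l,\qquad
W(c)=\log\int e^{H}d\tau,\qquad \Wb(c)=\E W(c).
\end{equation}
Let $\Wb_0=\Wb(0,\dots,0,\beta)$. Gibbs averages are denoted by $\g\cdot$, and $Q$ is the overlap of two replicas. Given $0\le m=m_N\to0$, we say that $c$ is \emph{of order $m$} if $c_p\to\beta$ and $|c_l|\le Cm^{p-l}$ for $l<p$. We write $\omega=m^2+N^{-1/2}$.

The following input is proved in the Appendix.

\begin{lemma}\label{lem:gap}
For $H=\beta H_p$, every $\eta>0$ and large $N$,
\begin{equation}
\E\g{\one\{|Q|>\eta,\ ||Q|-q|>\eta\}}+\E\g{\one\{|H_p/N-\beta(1-u)|>\eta\}}\le e^{-\kappa N},
\end{equation}
where $\kappa$ depends on $\eta$. If $\beta\ge\beta_c$, then $q>3/4$.
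\end{lemma}

Such exponential bounds survive when the Hamiltonian of each replica is changed by $o(N)$ in the supremum norm. Since $\max|H_l|\le CN$ with probability at least $1-e^{-N}$, they hold for all the perturbed Hamiltonians below. In particular, Gaussian integration by parts gives $\E\g{H_p}=Nc_p(1-\E\g{Q^p})$, so for $c$ of order $m$,
\begin{equation}\label{eq:u}
\E\g{Q^p}\to u .
\end{equation}

We call $\tau,\tau'$ \emph{close} if $|\tau\cdot\tau'|\ge3/4$. Suppose that $\tau'$ and $\tau''$ are both close to $\tau$. The triangle inequality for angles gives
\begin{equation}\label{eq:triangle}
|\tau'\cdot\tau''|\ge1/8,\qquad (\tau\cdot\tau')(\tau\cdot\tau'')(\tau'\cdot\tau'')>0 .
\end{equation}

\subsection{From rotation invariance to disorder chaos}

Let $H'=rH+\sqrt{1-r^2}\,\tilde H$, where $\tilde H$ is an independent copy of $H$. Draw replicas $\tau^i$ from the Gibbs measure of $H$ and $\tau'^j$ from that of $H'$, and write $\g\cdot_r$ for the joint average. The overlaps are
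\[
Q_{ij}=\tau^i\cdot\tau^j,\qquad Q'_{ij}=\tau'^i\cdot\tau'^j,\qquad X_{ij}=\tau^i\cdot\tau'^j,\qquad X=X_{11}.
\]
Let $\psi$ be a polynomial in the overlaps of $k$ replicas of each system. Put $n_i=1$ for $i\le k$ and $n_{k+1}=-k$. We claim the Ward identity
\begin{equation}\label{eq:ward}
(N-2)\,\E\g{X\psi}_r=\sum_{i,j\le k+1}\E\Big\langle
(Q_{1i}Q'_{1j}-X_{1j}X_{i1})\Big(\frac{\partial\psi}{\partial X_{ij}}+rNn_in_j\,\xi'(X_{ij})\,\psi\Big)\Big\rangle_r .
\end{equation}

To prove it, let $O$ be a rotation of $e^\perp$ and $\Phi$ a smooth observable. Replace $H'$ by $H'\circ O$, and each $\tau'^j$ by $O\tau'^j$ inside $\Phi$. This leaves $\E\g\Phi_r$ unchanged. The laws of the two fields are also unchanged, while their cross covariance becomes $rN\xi(\tau\cdot O\tau')$. Differentiating at the identity and integrating by parts in the Gaussian variables, we get
\[
\E\Big\langle\mathcal L\Phi+rN\Phi\sum_{i,j\le k+1}n_in_j\,\mathcal L\xi(X_{ij})\Big\rangle_r=0,
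\]
where $\mathcal L$ is an infinitesimal rotation of the primed replicas. Take $\Phi=\psi\,\mathcal LX$ and sum over the rotations in the coordinate planes of $e^\perp$. Since $\sum\mathcal L^2X=-(N-2)X$ and $\sum\mathcal LX\,\mathcal LX_{ij}=Q_{1i}Q'_{1j}-X_{1j}X_{i1}$, this gives \eqref{eq:ward}.

\begin{lemma}\label{lem:chaos}
Let $c$ be of order $m$ and $0\le r\le1-N^{\delta-1}$. Then $\E\g{|X|^k}_r\le C_k\omega^k$ for every $k$. Moreover $\Var W(c)=O(N^\delta+Nm^{2p})$.
\end{lemma}

\begin{proof}
By the Hermite expansion of $\g{\tau^{\otimes2k}}$, the moment $\E\g{X^{2k}}_r$ is a power series in $r$ with nonnegative coefficients. We may therefore take $1-r=s/N$ with $s=N^\delta$. We first show that, for every small $\eta>0$,
\begin{equation}\label{eq:rough}
\E\g{\one\{|X|>\eta\}}_r\le Ce^{-\kappa s}.
\end{equation}
For $\beta<\beta_c$ this follows from Lemma~\ref{lem:gap}, since $H'-H=o(N)$.

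Let $\beta\ge\beta_c$, so that $p$ is even. Call $\nu,\nu'$ the two Gibbs measures, draw $\tau$ from $\nu$, and set
\[
B=\{\tau'\text{ close to }\tau:\ H(\tau')\ge N(\beta^2(1-u)-\eta)\}.
\]
By Lemma~\ref{lem:gap}, it suffices to bound $\E\nu'(B)$. We may also assume that the pairs excluded by that lemma have $\nu^{\otimes2}$-mass at most $e^{-3\kappa_0N}$, for some $\kappa_0>0$. If $\nu(B)\le e^{-\kappa_0N}$, then $\nu'(B)\le e^{-\kappa_0N+o(N)}$ outside an exponentially rare event. Otherwise we use
\[
\log\nu'(B)\le W-W'-s(\beta^2(1-u)-\eta)+Y,\qquad
Y=\log\int_Be^{\sqrt{1-r^2}\,\tilde H}d\nu,
\]
where $W'$ is the log-partition function of $H'$.

Condition on $H$ and $\tau$, and switch on $\tilde H$ gradually in $Y$. By \eqref{eq:triangle}, two points of $B$ have $|Q|\ge1/8$. Along this interpolation, two replicas restricted to $B$ therefore have $|Q|\ge q-\eta$, up to an exponentially small probability. Integration by parts gives
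\[
\E[Y\mid H,\tau]\le s\,\big[\beta^2(1-(q-\eta)^p)+o(1)\big].
\]
Also, $Y$ is $C\sqrt s$-Lipschitz in the Gaussian coefficients of $\tilde H$. Given $H+H'$, the difference $W-W'$ is odd and $C\sqrt s$-Lipschitz in the normalized coefficients of $H-H'$. By Gaussian concentration, with probability $1-Ce^{-\kappa s}$,
\[
\log\nu'(B)\le-s\,[\beta^2(q^p-u)-C\eta].
\]
Since $q^p-u=xq^p>0$, this proves \eqref{eq:rough}.

Now put $M_k=\E\g{|X|^k}_r$ and take $\psi=X^{2k-1}$ in \eqref{eq:ward}. All the $X_{ij}$ have the same law, and $|\xi'(X)|\le Cm^{2p-2}+C|X|^{p-1}$. H\"older's inequality and \eqref{eq:rough} give
\[
M_{2k}\le \frac{C_k}{N}M_{2k-2}+Cm^{2p-2}M_{2k-1}+C\eta^{p-2}M_{2k}+O(e^{-\kappa s}).
\]
For small $\eta$ the third term is absorbed on the left, and $M_{2k}\le C_k\omega^{2k}$ follows.

Finally, $\Var W=N\int_0^1\E\g{\xi(X)}_r\,dr$ \cite{Ch}. The range $r>1-N^{\delta-1}$ contributes $O(N^\delta)$, and the rest contributes $O(N\omega^p)$.
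\end{proof}

Let $Y_l(\tau)$ be the traceless part of $\tau^{\otimes l}$ on $e^\perp$. Then $Y_l(\tau)\cdot Y_l(\tau')=\mathcal P_l(\tau\cdot\tau')$, where $\mathcal P_l$ is the monic Gegenbauer polynomial. It solves
\begin{equation}\label{eq:geg}
(N-2)X\mathcal P_l'-(1-X^2)\mathcal P_l''=l(l+N-3)\mathcal P_l .
\end{equation}
The coefficients of $N^{l/2}\mathcal P_l(y/\sqrt N)$ converge to those of the Hermite polynomial $\mathrm{He}_l(y)$.

\begin{lemma}\label{lem:harm}
Let $c$ be of order $m$ and $r=1-N^{\delta-1}$. Then $|\E\g{\mathcal P_l(X)}_r|\le C\omega^{l+p-2}$ for $1\le l\le p$. If $Nm^4\to0$, then
\[
\E\g{\mathcal P_p(X)}_r=\big(p!\,\beta^2(1-u)^2+o(1)\big)N^{1-p}.
\]
\end{lemma}

\begin{proof}
Take $\psi=\mathcal P_l'(X)$ in \eqref{eq:ward} and use \eqref{eq:geg}. With $n_1=1$ and $n_2=-1$,
\begin{equation}\label{eq:Pl}
l(l+N-3)\,\E\g{\mathcal P_l(X)}_r=rN\sum_{i,j\le2}n_in_j\,
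\E\g{\mathcal P_l'(X)\,\xi'(X_{ij})\,(Q_{1i}Q'_{1j}-X_{1j}X_{i1})}_r .
\end{equation}
Lemma~\ref{lem:chaos} gives the first claim.

Let $Nm^4\to0$. The variables $y_{ij}=\sqrt NX_{ij}$ have bounded moments, and $N^{(p-1)/2}\xi'(X_{ij})=p\beta^2y_{ij}^{p-1}+o(1)$ in every $L^k$. For a fixed polynomial $\psi$ in $y,Q,Q'$, identity \eqref{eq:ward} becomes
\[
\E\g{y_{11}\psi}_r=\E\g{\mathcal D\psi}_r+o(1),\qquad
\mathcal D=\sum_{i,j}Q_{1i}Q'_{1j}\frac{\partial}{\partial y_{ij}} .
\]
As $\mathcal Dy_{11}=1$, the Hermite recursion gives $\E\g{\mathrm{He}_k(y_{11})\psi}_r=\E\g{\mathcal D^k\psi}_r+o(1)$. We apply this in \eqref{eq:Pl}, with $l=p$, $k=p-1$ and $\psi=y_{ij}^{p-1}Q_{1i}Q'_{1j}$. The result is
\[
N^{p-1}\E\g{\mathcal P_p(X)}_r=p!\,\beta^2\,\E\g{(1-Q_{12}^p)(1-Q_{12}'^{\,p})}_r+o(1).
\]
By integration by parts, the derivative of the last average with respect to $r$ is at most $CN\E\g{|\xi(X)|}_r$ in absolute value. This is $O(N^{1-p/2})$ on the whole range of Lemma~\ref{lem:chaos}. We may thus evaluate the average at $r=0$, where it factorizes, and conclude by \eqref{eq:u}.
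\end{proof}

\subsection{Linear response}

\begin{lemma}\label{lem:response}
Let $c$ be of order $m$ and $u'=(1-x)q^{p-1}$. Then
\[
\Wb(c)=\Wb_0+\frac N2\big[(c_p^2-\beta^2)(1-u)+c_{p-1}^2(1-u')\big]
+o\big(N|c_p^2-\beta^2|+Nm^2\big)+O(N^\delta).
\]
\end{lemma}

\begin{proof}
We have $\partial\Wb/\partial c_l^2=\frac N2(1-\E\g{Q^l})$. The components $l\le p-2$ therefore contribute $O(Nm^4)$, and we drop them. If $c_{p-1}=0$, the claim follows from \eqref{eq:u}. If $\beta<\beta_c$, it follows from Lemma~\ref{lem:gap}. In the remaining case $p$ is even, and we must control the sign of $Q$.

Draw $M=\lceil e^{\kappa_1N}\rceil$ independent points $\tau_i$ from the Gibbs measure of $\beta H_p$, with $\kappa_1$ small. Let $\zeta(\tau)$ be the sign of $\tau\cdot\tau_i$ for the first $\tau_i$ close to $\tau$. If there is none, use the sign of a fixed coordinate of $\tau$. The function $\zeta$ is odd.

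Take two more replicas $\tau,\tau'$. The probability that $\tau'$ is close to $\tau$ and no $\tau_i$ is close to $\tau$ is at most $\max_{0\le a\le1}a(1-a)^M\le1/M$. By Lemma~\ref{lem:gap}, a union bound and \eqref{eq:triangle}, close replicas are close to the same points $\tau_i$, outside an exponentially rare event. So, outside such an event, close replicas satisfy $\zeta(\tau)\zeta(\tau')Q>0$. Consequently
\begin{equation}\label{eq:sign}
\E\g{|\zeta(\tau)\zeta(\tau')Q^{p-1}-Q^p/q|}\to0,
\end{equation}
and this persists under $o(N)$ perturbations of the Hamiltonian.

Let $Z_\pm$ be the integral of $e^H$ over $\{\zeta=\pm1\}$, and let $s=Nc_{p-1}^2$. Given $H_p$ and $\zeta$, the variables $\log Z_\pm$ have the same law, with variance at most $s$. Hence $\Wb(c)=\E\log(2Z_+)+O(\sqrt s)$.

By parity, $2Z_+$ is the partition function of $c_pH_p+c_{p-1}\zeta H_{p-1}$. Interpolate between $\zeta H_{p-1}$ and $q^{-1/2}\tilde H_p$, with $\tilde H_p$ an independent copy of $H_p$. By \eqref{eq:sign},
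\[
\E\log(2Z_+)=\Wb\Big(0,\dots,0,\sqrt{c_p^2+c_{p-1}^2/q}\Big)+\frac s2\Big(1-\frac1q\Big)+o(s).
\]
We conclude by the pure case, using $u/q=u'$ and $\sqrt s\le N^{-\delta}s+N^\delta$.
\end{proof}

By \eqref{eq:1rsb}, $p\beta^2(u'-u)=1/\chi-1$. For $m\to0$ and $0\le d\to0$, Lemma~\ref{lem:response} therefore gives
\begin{equation}\label{eq:response}
\Wb\big((1-d)c(m)\big)-\frac{Nm^2}2=\Wb_0-Nd\beta^2(1-u)-\frac{Nm^2}{2\chi}+o(Nd+Nm^2)+O(N^\delta).
\end{equation}

\section{From fixed magnetization to the rate function}
\label{sec:proofs}

Let $\hat e$ be the unit vector of $\mathcal O$ proportional to $\Pi e^{\otimes p}$. Moving $J$ along $\hat e$ changes the mean of the couplings. The power sums of the coordinates of $\sigma$ are $\sqrt N\,e\cdot\sigma$ in degree one, and are bounded by one in higher degree. Newton's identities then give, uniformly on the sphere,
\begin{equation}\label{eq:newton}
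\hat e\cdot\sigma^{\otimes p}=m^p+O\big(|m|^{p-2}/N+N^{-p/2}\big),\qquad m=e\cdot\sigma .
\end{equation}
We also set $\lambda=\beta^2(1-u)N/D$, so that
\begin{equation}\label{eq:lambda}
\lambda^2D=(2+o(1))\,vN^{2-p}.
\end{equation}

\subsection{Two bounds on the partition function}

The first bound holds for every realization of the couplings, however atypical.

\begin{lemma}\label{lem:minor}
Let $0\le m\to0$. There are functions $S(G)\in\mathbb R$ and $T(G)\in\mathcal O$ such that $L_b(J')\ge S+J'\cdot T$ for all $G$ and all $J'\in\mathcal O$, and
\begin{equation}\label{eq:mean}
\E[S+J\cdot T]=\Wb_0+\Lambda(m)+o(Nm^2)+O(N^\delta).
\end{equation}
Moreover $T=\gamma\hat e+\lambda J+T'$, where $\gamma$ is deterministic and
\[
\gamma^2=\beta^2Nm^{2p}+o(V(m)),\qquad \E|T'|^2=o(V(m)).
\]
If $Nm^4\to0$, then $\E|T'|^2=o(N^{2-p})$.
\end{lemma}

\begin{proof}
Let $r=1-N^{\delta-1}$, and let $\tilde G$ be an independent copy of $G$, with expectation $\tilde\E$. Build $H$, with $c=c(m)$, from the tensor $\sqrt r\,G+\sqrt{1-r}\,\tilde G$. Draw $\tau$ from its Gibbs measure, and draw the magnetization independently and uniformly from $[m,m+N^{-2p}]$. Use the resulting law of $\sigma$ in the Gibbs variational principle for $L_b(J')$, and average over $\tilde G$. This gives the inequality, with
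\[
S=Nbm+\frac N2\log(1-m^2)+\tilde\E[W-\g H]-C\log N,\qquad
T=\beta\sqrt N\,\Pi\,\tilde\E\g{\sigma^{\otimes p}} .
\]
Fixing the magnetization at $m$ changes $T$ by $O(N^{1/2-2p})$ in norm. This is negligible in all that follows, so we fix it.

Integration by parts gives
\[
\E\g H=\beta^2N\,\E\g{1-(\sigma^1\cdot\sigma^2)^p},\qquad
\E\,J\cdot T=\sqrt r\,\beta^2N\,\E\big[\g{|\Pi\sigma^{\otimes p}|^2}-|\Pi\g{\sigma^{\otimes p}}|^2\big].
\]
Now $|(1-\Pi)\sigma^{\otimes p}|^2\le\binom p2\sum_i\sigma_i^4$. This has mean $O(1/N)$, because $\tau$ is uniform after averaging over the disorder. Thus $\E\,J\cdot T=\E\g H+O(N^\delta)$, and \eqref{eq:mean} follows from \eqref{eq:response}. By \eqref{eq:u} we also obtain
\begin{equation}\label{eq:JT}
\E\,J\cdot T=(1+o(1))\lambda D .
\end{equation}

The maps $\iota_l(Y)=\binom pl^{1/2}\Sym(e^{\otimes(p-l)}\otimes Y)$, defined on symmetric $l$-tensors over $e^\perp$, are isometries with orthogonal ranges. They satisfy $\beta\sigma^{\otimes p}=\sum_lc_l(m)\iota_l(\tau^{\otimes l})$. Let $I'$ be the identity of $e^\perp$. The decomposition into traceless parts reads
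\[
\tau^{\otimes l}=Y_l(\tau)+\sum_{j\ge1}O(N^{-j})\Sym\big(I'^{\otimes j}\otimes Y_{l-2j}(\tau)\big),
\]
with deterministic coefficients. The projection $\Pi$ annihilates every symmetrized product containing the identity $I'+e\otimes e$. Under $\Pi$ we may therefore replace $I'$ by $-e\otimes e$. This yields $\Pi\sigma^{\otimes p}=\Pi\sum_{l=0}^p\alpha_l\,\iota_l(Y_l(\tau))$, where
\[
\alpha_p\to1,\qquad \alpha_l^2\le C(m^2+1/N)^{p-l},\qquad \alpha_0=m^p+O(m^{p-2}/N+N^{-p/2}).
\]
The term $l=0$ defines $\gamma\hat e$. Its size is as stated, since the error in $\alpha_0$ is $o(m^p+N^{(1-p)/2})$.

Put $T_1=T-\gamma\hat e$. Two independent choices of $\tilde G$ give Hamiltonians with correlation $r$, so
\[
\E|T_1|^2\le\beta^2N\sum_{l=1}^p\alpha_l^2\,\E\g{\mathcal P_l(X)}_r .
\]
Passing to subsequences, either $Nm^4\to0$ or $Nm^4\ge\kappa$.

In the first case, Lemma~\ref{lem:harm} shows that the terms $l<p$ contribute $o(N^{2-p})$, and that $\E|T_1|^2\le(1+o(1))\lambda^2D$. Expanding the square and using \eqref{eq:JT}, we get $\E|T_1-\lambda J|^2=o(N^{2-p})$.

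In the second case, both $\E|T_1|^2$ and $\lambda^2D$ are $O(N\omega^{2p-2})=O(Nm^{4p-4})=o(Nm^{2p})$.
\end{proof}

\begin{lemma}\label{lem:major}
Let $N^{\varepsilon'}\le\Delta=o(N)$, $0\le d=O(\Delta/N)$ and $m_0^2=K\Delta/N$, with $\varepsilon',K>0$ fixed. Let $\phi=\phi_N$ be continuous on $[-1,1]$, with $\phi(0)=0$ and $\phi(m)\le Nm^2/4$ for $|m|\ge m_0$. With probability tending to one,
\begin{equation}\label{eq:major}
\log\int e^{(1-d)\beta\sqrt N J\cdot\sigma^{\otimes p}+\phi(e\cdot\sigma)}d\sigma
\le\Wb_0-Nd\beta^2(1-u)+\max_m\Big[\phi(m)-\frac{Nm^2}{2\chi}\Big]+o(\Delta).
\end{equation}
Moreover $\ell_N=\Wb_0+O(N^\delta)$.
\end{lemma}

\begin{proof}
The tensor $J$ is the midpoint of the standard Gaussian tensors $G$ and $2J-G$. By convexity, it suffices to prove \eqref{eq:major} with $G$ in place of $J$. Call this integral $Z[\phi]=Z^{\rm in}[\phi]+Z^{\rm out}[\phi]$, where $Z^{\rm in}$ is the part with $|e\cdot\sigma|\le m_0$. Take $\delta<\varepsilon'$.

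Cut $[-m_0,m_0]$ into $j$ equal intervals. On each of them, $(1-d)c(m)$ stays in a box whose corners are of order $m_0$. Over this box $c_p^2$ and $c_{p-1}^2$ vary by $O(m_0^2/j)$. Since $W$ is convex in $c$, it is bounded on the box by its largest value at a corner. At each corner, Lemma~\ref{lem:response} gives the mean, and Lemma~\ref{lem:chaos} gives a standard deviation $o(\Delta)$. The term $c_0H_0$ of \eqref{eq:slice} is $O(\sqrt Nm_0^p)$ in $L^1$. The density of $e\cdot\sigma$ is at most $C\sqrt Ne^{-Nm^2/2}$. Letting $j\to\infty$ slowly and using \eqref{eq:response}, we obtain \eqref{eq:major} for $\log Z^{\rm in}[\phi]$, with an error that is $o(\Delta)$ in $L^1$. The same holds for $\phi=0$.

By rotation invariance, the Gibbs measure associated with $Z[0]$ is uniform on average. Hence
\[
\E\frac{Z^{\rm out}[\phi]+Z^{\rm out}[0]}{Z[0]}\le C\sqrt Ne^{-Nm_0^2/4}.
\]
Outside an event of probability $O(e^{-\kappa\Delta})$, we thus have $Z^{\rm out}[\phi]\le Z[0]\le2Z^{\rm in}[0]$. The maximum in \eqref{eq:major} is nonnegative, so \eqref{eq:major} follows.

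For the last claim, apply the above with $d=0$, $\phi=0$ and $\Delta$ an arbitrarily small power of $N$. The second moment of $\log(Z[0]/Z^{\rm in}[0])$ is $O(N^2)$, so the exceptional event does not affect the mean. By Jensen's inequality, $\ell_N\le\E\log Z[0]\le\Wb_0+o(\Delta)$. The opposite bound is Lemma~\ref{lem:minor} with $J'=J$ and $b=m=0$.
\end{proof}

\subsection{Even $p$: proof of Theorem~\ref{th:even}}

\emph{The optimal magnetization.} Let $m_*$ attain the maximum in \eqref{eq:main}. Put
\[
\Delta=\Lambda(m_*)-t,\qquad V=V(m_*),\qquad \alpha=\beta^2Nm_*^p\,\Delta/V .
\]
Then $R_N=\Delta^2/(2V)$ and $m_*\le\chi b$. For $b>0$ the maximum is interior, and stationarity reads
\begin{equation}\label{eq:stat}
\Lambda'(m_*)=N(b-m_*/\chi)=p\,\alpha\,m_*^{p-1}.
\end{equation}
This also holds for $b=0$, where $m_*=0$. We claim that, for some $\varepsilon'>0$,
\begin{equation}\label{eq:scales}
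\Delta\ge\kappa Nm_*^2,\qquad \Delta\ge N^{\varepsilon'},\qquad m_*\to0,\qquad \Delta=o(N).
\end{equation}

By \eqref{eq:stat}, $p\Delta\ge Nm_*(b-m_*/\chi)$. This gives the first bound if $m_*\le(1-\sqrt{\varepsilon/2})\chi b$. Otherwise \eqref{eq:range} gives $\Delta\ge\varepsilon N\chi b^2/4$, which suffices.

For the second bound, compare $m_*$ with $m_1=\min(\chi b,b_c)$. Since $V(m_1)\le CV$, we have $\Delta\ge\kappa(\Lambda(m_1)-t)$. If $m_1=\chi b$, this is at least $\kappa N^\varepsilon$. If $m_1=b_c$ and $t\le Nbb_c/4$, it is at least $\kappa Nb_c^2=\kappa N^{1/p}$. If $m_1=b_c$ and $t>Nbb_c/4$, then $m_*>b_c/4$ and the first bound applies.

Finally, suppose that $m_*\ge\kappa$ along a subsequence. Then $b\ge\kappa$ and $R_N=O(N)$. But the choice $m=(|t|/N)^{1/2}+N^{-1/4}$ shows that $R_N/N\to\infty$. So $m_*\to0$, and $\Delta\le Nbm_*+|t|=o(N)$.

It follows from \eqref{eq:scales} that $R_N\to\infty$ and $R_N=o(D)$. Fix $\delta<\varepsilon'$, and let
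\[
A=\{J':L_b(J')\le\ell_N+t\},\qquad \mathcal K=-\log P(J\in A).
\]

\emph{Upper bound on the probability.} We may assume $\mathcal K\le R_N$. Let $J'$ have the law of $J$ conditioned on $A$, whose relative entropy is $\mathcal K$. Talagrand's transport inequality \cite{T2} gives a coupling with $\E|J-J'|^2\le2\mathcal K$. We complete $J$ to $G$ independently. Lemma~\ref{lem:minor} at $m=m_*$, together with $\ell_N=\Wb_0+O(N^\delta)$, gives
\[
(1-o(1))\Delta\le\E\,(J-J')\cdot T .
\]
By the Cauchy--Schwarz inequality, $T'$ contributes $o(\sqrt{\mathcal KV})$ to the right-hand side. Moreover,
\[
\E\,(J-J')\cdot J=\tfrac12\E(D-|J'|^2)+\tfrac12\E|J-J'|^2\le\tfrac12\E(D-|J'|^2)+\mathcal K,
\]
and $\lambda\mathcal K=o(\sqrt{\mathcal KN^{2-p}})$ because $\mathcal K=o(D)$. Therefore
\begin{equation}\label{eq:two}
(1-o(1))\Delta\le\E\,U(J')+o(\sqrt{\mathcal KV}),\qquad
U(J')=-\gamma\,\hat e\cdot J'+\frac\lambda2(D-|J'|^2).
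\end{equation}
For every $k>0$, a Gaussian integral and \eqref{eq:lambda} give
\[
\log\E e^{kU(J)}\le\frac{k^2}2\Big(\gamma^2+\frac{\lambda^2D}2\Big)=\frac{k^2}2(1+o(1))V .
\]
The entropy inequality states that $k\,\E U(J')\le\mathcal K+\log\E e^{kU(J)}$. Optimizing over $k$ yields $\E U(J')\le(1+o(1))\sqrt{2\mathcal KV}$. With \eqref{eq:two}, this proves $\mathcal K\ge(1-o(1))R_N$.

\emph{Lower bound on the probability.} Fix $\eta\in(0,1)$ and consider the couplings
\[
\tilde J=(1-d)J-a\hat e,\qquad
a=\frac{(1+2\eta)\alpha}{\beta\sqrt N},\qquad
Nd\beta^2(1-u)=(1+\eta)\,\Delta\,\frac{vN^{2-p}}V .
\]
Note that $d=O(\Delta/N)\to0$. By \eqref{eq:lambda}, the relative entropy of $\tilde J$ with respect to $J$ is
\[
\tilde{\mathcal K}=\frac{a^2}2+(1+o(1))Dd^2\le\big((1+2\eta)^2+o(1)\big)R_N .
\]
By \eqref{eq:newton} and Young's inequality, the shift adds to the exponent at most $-(1+\eta)\alpha m^p+C_\eta\alpha N^{-p/2}$. The last term is $O(\Delta/\sqrt N)$, since $V\ge\kappa N^{(3-p)/2}m_*^p$.

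We apply Lemma~\ref{lem:major} to $\phi(m)=Nbm-(1+\eta)\alpha m^p$. By \eqref{eq:stat}, $\phi(m)\le Nm^2/4$ for $|m|\ge Cm_*$. By \eqref{eq:scales}, the hypothesis of the lemma then holds for large $K$.

The concave function $\Lambda(m)-\alpha m^p$ is maximal at $m_*$, again by \eqref{eq:stat}. The maximizer of $\Lambda(m)-(1+\eta)\alpha m^p$ is at least $m_*/2$. Hence
\[
\max_m\big[\Lambda(m)-(1+\eta)\alpha m^p\big]\le\Lambda(m_*)-(1+2^{-p}\eta)\,\alpha m_*^p .
\]
Since $\alpha m_*^p+\Delta vN^{2-p}/V=\Delta$, we conclude that, with probability tending to one,
\[
L_b(\tilde J)\le\ell_N+t-2^{-p}\eta\Delta+o(\Delta).
\]
Thus $P(\tilde J\in A)\to1$. The standard bound $P(\tilde J\in A)\,\mathcal K\le\tilde{\mathcal K}+\log2$ gives $\mathcal K\le((1+2\eta)^2+o(1))R_N$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Odd $p$: proof of Theorem~\ref{th:odd}}

Here $\chi=1$ and $u=0$. Take $m_*=b$, $\Delta=Nb^2/2-t$ and $\alpha=0$, and replace $V$ by $vN^{2-p}$. Relations \eqref{eq:stat} and \eqref{eq:scales} hold by \eqref{eq:range}. The lower bound on the probability is then proved as above, with no shift.

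For the upper bound, $Nb^4\to0$, so the last assertion of Lemma~\ref{lem:minor} gives \eqref{eq:two} with the new $V$. It remains to remove the term with $\gamma$. The set $A$ is closed, convex and invariant under permutations of the sites. Therefore $\E J'=a\hat e$ for some $a\in\mathbb R$, and $a\hat e\in A$. In particular $L_b(a\hat e)\le CN$.

Restrict the integral defining $L_b(a\hat e)$ to magnetizations with the sign of $a$ and $1/2\le|m|\le3/4$. As $p$ is odd, \eqref{eq:newton} gives $L_b(a\hat e)\ge\kappa\sqrt N|a|-CN$. So $|a|\le C\sqrt N$, and $|\gamma a|=O(Nb^p+1)=o(\Delta)$. We may thus set $\gamma=0$ in \eqref{eq:two}. The entropy inequality now gives $\mathcal K\ge(1-o(1))\Delta^2/(2vN^{2-p})$, as required. \qed

\section{Discussion}
\label{sec:discussion}

For even $p\ge4$, we have determined how far the regularization proposed in \cite{PDR} extends. The field makes upward fluctuations cheaper because a single coordinate of the disorder, the mean coupling, can then suppress the magnetization. This mechanism has variance $\beta^2Nm^{2p}$, and it is overtaken by the contraction of all the couplings when $m$ falls to $N^{-(p-1)/(2p)}$. One reaches this scale either by weakening the field, Eq.~\eqref{eq:weak}, or by approaching the wall, Eq.~\eqref{eq:wall}.

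Inserting a size-dependent field in the rate at speed $N$ therefore does not produce the very large deviations. The missing ingredient is the term $vN^{2-p}$ in $V(m)$. With it, the formula is asymptotically exact throughout \eqref{eq:range}. For odd $p$, a large mean coupling of either sign creates a magnetized state, which is why the first mechanism is absent from Theorem~\ref{th:odd}.

We have not computed the rate at a distance of order one from the wall, so we do not verify the full replica curve at fixed field. For odd $p$ we have not treated fields of order $N^{-1/4}$ or larger. We have also not treated the odd glass phase, where the two-replica bound used in the Appendix does not apply.

\appendix
\section{The overlap gap}

We prove Lemma~\ref{lem:gap}. The difference between $N$ and the dimension $N-1$ is an $o(1)$ change of temperature and can be ignored. The energy bound follows from the differentiability of $F$, Gaussian concentration of $W$ at neighboring temperatures, and Markov's inequality for the Gibbs measure.

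Let $\beta<\beta_c$, with $p\ge3$ of either parity, and write $Z=e^W$. Huang and Sellke \cite[Definition 5 and Proposition 3.1]{HS} show the following. For each $\eta>0$ there is $\kappa>0$ such that the points $\tau$ with
\[
\int_{|\tau\cdot\tau'|\ge\eta}e^{H(\tau')}d\tau'>e^{-\kappa N}\E Z
\]
contribute at most $e^{-\kappa N}\E Z$ to $\E Z$. By concentration, $Z\ge e^{-\kappa N/2}\E Z$ outside an exponentially rare event. The overlap bound follows.

Now let $p\ge4$ be even and $\beta\ge\beta_c$. The second equation in \eqref{eq:1rsb} and Jensen's inequality give
\[
\frac1p=\int_0^1\frac{1-y}{1+yz}\,dy>\frac1{2(1+z/3)} .
\]
So $z>3(p-2)/2$. Since $x\le1$, we get $q\ge z/(1+z)>\max\{3/4,(p-2)/p\}$.

Panchenko and Talagrand \cite[Theorem 4]{PT} proved, for $\beta>\beta_c$, that the overlap concentrates on $\{0,\pm q\}$. We need an exponential rate, which we derive from their interpolation bound \cite[Eq.~(2.21)]{PT}.

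Put $\xi(s)=\beta^2s^p$ and $\vartheta(s)=s\xi'(s)-\xi(s)$, applied entrywise to matrices. Take weights $0<x_1\le\dots\le x_k=1$ and symmetric $2\times2$ matrices $Q^1=0,Q^2,\dots,Q^{k+1}$, where $Q^{k+1}$ has unit diagonal and off-diagonal entry $s$. Assume that each $\xi'(Q^{l+1})-\xi'(Q^l)$ is positive semidefinite. Let the $A_l$ be positive definite, with $A_{l+1}-A_l=x_l[\xi'(Q^{l+1})-\xi'(Q^l)]$. Denote by $F_2(s)$ the upper limit of $N^{-1}\E\log$ of the partition function of two replicas with overlap constrained near $s$. The bound is
\begin{equation}\label{eq:PT}
2F_2(s)\le\Tr(A_{k+1}Q^{k+1})-2-\log\det A_{k+1}
+\sum_{l=1}^k\Big[\frac1{x_l}\log\frac{\det A_{l+1}}{\det A_l}
-x_l\sum_{i,j}\big(\vartheta(Q^{l+1}_{ij})-\vartheta(Q^l_{ij})\big)\Big].
\end{equation}
By evenness, compactness and Gaussian concentration, it suffices to show $F_2(s)<2F$ for $s\in(0,1]$, $s\ne q$.

Let $x(y)=x$ for $y<q$ and $x(y)=1$ for $y\ge q$. Define
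\[
a(y)=\frac1\chi+\int_0^yx(y')\xi''(y')\,dy',\qquad \Gamma(s)=\int_0^s\frac{\xi''(y)}{a(y)^2}\,dy .
\]
By \eqref{eq:1rsb}, $a(q)=1/(1-q)$ and $\Gamma(q)=q$.

We take $k=3$. The matrices $Q^l$ have diagonal entries $y$ and off-diagonal entries $\min(y,s)$, where $y$ runs through $0,s,q,1$ in increasing order. The weights are $(x/2,x,1)$ if $s<q$, and $(x/2,1/2,1)$ if $s>q$. Finally, $A_4$ is $a(1)$ times the identity. The right-hand side of \eqref{eq:PT} is then
\[
2\Big[a(1)-1-\log a(1)+\int_0^1\xi''(y)\Big(\frac1{a(y)}-y\,x(y)\Big)dy\Big],
\]
which equals $4F$ by \eqref{eq:1rsb} and \eqref{eq:F}. It is enough to show that this choice of parameters is not stationary. Add $\mu$ to the off-diagonal entries of all the $A_l$. The derivative at $\mu=0$ is $2(s-\Gamma(s))$.

For $s>q$ we have $\Gamma(s)=1-1/a(s)$. The function $\xi''(y)(1-y)^2$ decreases on $[q,1]$, and at $y=q$ it equals $(p-1)/(1+z)<1$. Thus $(1-s)a(s)<1$, which means $\Gamma(s)<s$.

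For $s<q$ we also vary $x_1$, keeping $A_2$ fixed. The derivative is $4g(s)$, where
\[
g(s)=\frac{\chi\xi'(s)}x-\frac{\log(\chi a(s))}{x^2}-\vartheta(s),\qquad
g'(s)=\xi''(s)(\Gamma(s)-s).
\]
By \eqref{eq:1rsb}, $g(0)=g(q)=0$. If both derivatives vanished at $s$, Rolle's theorem would give three solutions of $\Gamma(y)=y$ in $(0,q)$. On this interval the equation reads $p\beta^2y^{p-2}(\chi-xy)=1/\chi$, which has at most two positive roots. This contradiction completes the proof. \qed

\end{document}
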